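\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\PiCh}{\Pi_{\mathrm{Ch}}(\mu,\nu)}

\begin{document}

\title[A Short Proof of the Choquet Risk Bounds]{A Short Proof of the Sharp Choquet Risk Bounds\\ in Finite Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghossoub, Saunders, and Zhang determined the smallest and largest Choquet integral of a function on a product of two finite sets, over all joint capacities with given normalized marginals. We give a shorter, self-contained proof of their theorem. Each marginal constraint is equivalent to a pair of setwise bounds, so the feasible set is an order interval. The theorem then reduces to one inequality between the endpoints, which holds because every row of the product meets every column. The proof needs no extension of set functions and no preliminary construction of a feasible capacity. The same equivalence also gives their formula for the core of the least feasible capacity.
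\end{abstract}

\maketitle

{\small\noindent\textit{Key Words and Phrases:} Capacities, Choquet Integral, Dependence Uncertainty, Optimal Transport, Core.}

\section{Introduction}

A risk manager often has separate models for two sources of risk, such as market exposure and counterparty default, but no model of how they interact. The risk of a portfolio can then only be located between a best case and a worst case. When the two models are probability measures, finding these cases is a problem of Optimal Transport (OT). This is the approach of \citet{GY} to the credit valuation adjustment, and of \citet{GHS} to spectral risk measures.

If the two models are themselves ambiguous, one may describe them by capacities and evaluate losses by the integral of \citet{Choquet}, as in the decision theory of \citet{Schmeidler}. \citet{GN} studied OT for upper continuous capacities on compact metric spaces, and obtained minimizers for continuous costs by compactness; see also \citet{Torra} on nonadditive transport. For normalized capacities on finite sets, \citet*{GSZ}, henceforth GSZ, solved the problem in closed form. Their main result (Theorems 4.9 and 4.10, with the integral formulas that follow them) exhibits one joint capacity that minimizes every Choquet integral and another that maximizes every Choquet integral.\footnote{Statement numbers refer to the arXiv version of GSZ.} The maximizer assigns to a set the smaller of the capacities of its two projections. The same expression appears in the additive setting of \citet{CW}, as the supremum of the masses that copulas give to a convex subset of the unit square.

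The proof of GSZ, which is the only published one known to us, is elementary. It merges the two marginals into a partially defined set function, extends that function from inside and from outside, and identifies the extensions with the infimum and supremum of the feasible set. Such extensions are classical \citep[Chapter 2]{Denneberg}, and monotone extensions are also studied for incomplete cooperative games \citep[e.g.,][]{CG}.

In this paper, we prove the full theorem without that construction. We keep the two marginals apart and rewrite each constraint as an \emph{equivalent} pair of setwise bounds. This describes the whole feasible set, and feasibility and optimality of both solutions then follow from a single inequality. The theorem and the formulas belong to GSZ, and the forward implications in Lemma~\ref{lem:main} below appear in the last step of their proof. The equivalences themselves are an instance of a standard fact, the adjunction between inverse images and the two quantifiers \citep{Lawvere}. Our contribution is to use the reverse implications in place of the rest of the construction.

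Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the proof, a comparison with the original argument, and the application to cores. Section~\ref{sec:conclusion} is a brief summary.

\section{Preliminaries}\label{sec:prelim}

\subsection{Capacities and Their Integrals}
All capacities in this paper are normalized, and inequalities between capacities are understood setwise.

\begin{definition}
A \emph{capacity} on a nonempty finite set $\cZ$ is a map $\gamma:2^{\cZ}\to[0,1]$ that is nondecreasing under inclusion, with $\gamma(\emptyset)=0$ and $\gamma(\cZ)=1$. The \emph{Choquet integral} of $f:\cZ\to\bbR$ is
\begin{equation}\label{eq:choquet}
\gamma(f):=\int_{\bbR}\Big[\gamma(\{f\geq t\})-\mathbf{1}_{\{t<0\}}\Big]\,dt .
\end{equation}
\end{definition}

\subsection{Finite Product Spaces}
Let $\cX$ and $\cY$ be nonempty finite sets. We call the sets $\{x\}\times\cY$ \emph{rows} and the sets $\cX\times\{y\}$ \emph{columns}.

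\begin{definition}
For $N\subseteq\cX\times\cY$, the rows that $N$ meets and the rows that $N$ contains are indexed, respectively, by
\[
N_{\cX}:=\{x:(x,y)\in N\text{ for some }y\in\cY\},\qquad
\widetilde N_{\cX}:=\{x:(x,y)\in N\text{ for all }y\in\cY\}.
\]
For $f:\cX\times\cY\to\bbR$, the row maxima and row minima are
\[
\overline f_{\cX}(x):=\max_{y\in\cY}f(x,y),\qquad
\underline f_{\cX}(x):=\min_{y\in\cY}f(x,y).
\]
Using columns instead of rows gives $N_{\cY}$, $\widetilde N_{\cY}$, $\overline f_{\cY}$, and $\underline f_{\cY}$.
\end{definition}

\section{The Problem of Bounding a Choquet Risk Measure}\label{sec:problem}

Fix capacities $\mu$ on $\cX$ and $\nu$ on $\cY$, which describe the two risk factors.

\begin{definition}
A capacity $\pi$ on $\cX\times\cY$ has \emph{marginals} $\pi_{\cX}(A):=\pi(A\times\cY)$, for $A\subseteq\cX$, and $\pi_{\cY}(B):=\pi(\cX\times B)$, for $B\subseteq\cY$. It is \emph{feasible} if $\pi_{\cX}=\mu$ and $\pi_{\cY}=\nu$. We write $\PiCh$ for the feasible set.
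\end{definition}

Given a loss $f:\cX\times\cY\to\bbR$, the problem is to minimize and to maximize $\pi(f)$ over $\PiCh$. The solutions found by GSZ are
\begin{equation}\label{eq:ends}
\pi_{*}(N):=\max\big(\mu(\widetilde N_{\cX}),\nu(\widetilde N_{\cY})\big)
\quad\text{and}\quad
\pi^{*}(N):=\min\big(\mu(N_{\cX}),\nu(N_{\cY})\big).
\end{equation}
We take \eqref{eq:ends} as a definition and assume neither feasibility nor optimality. The four sets in \eqref{eq:ends} grow with $N$, are empty when $N=\emptyset$, and equal $\cX$ or $\cY$ when $N=\cX\times\cY$. Hence $\pi_{*}$ and $\pi^{*}$ are capacities.

\section{Solution of the Optimal Transport Problem for Capacities}\label{sec:main}

\subsection{The Feasible Set as an Order Interval}
We first turn conditions on the marginals into conditions on the joint capacity.

\begin{lemma}\label{lem:main}
For every capacity $\pi$ on $\cX\times\cY$,
\begin{align*}
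\pi_{\cX}\geq\mu &\iff \pi(N)\geq\mu(\widetilde N_{\cX})\ \text{ for all }N\subseteq\cX\times\cY,\\
\pi_{\cX}\leq\mu &\iff \pi(N)\leq\mu(N_{\cX})\ \text{ for all }N\subseteq\cX\times\cY,
\end{align*}
and symmetrically for $\pi_{\cY}$ and $\nu$.
\end{lemma}

\begin{proof}
For $\Rightarrow$, apply $\pi$ to the inclusions $\widetilde N_{\cX}\times\cY\subseteq N\subseteq N_{\cX}\times\cY$. For $\Leftarrow$, take $N=A\times\cY$, for which $\widetilde N_{\cX}=N_{\cX}=A$.
\end{proof}

\subsection{Characterization of the Optimal Solutions}
The next statement is the main theorem of GSZ, with the description \eqref{eq:interval} added.

\begin{theorem}\label{thm:main}
Let $\mu$ and $\nu$ be normalized capacities on nonempty finite sets $\cX$ and $\cY$. Then
\begin{equation}\label{eq:interval}
\PiCh=\{\text{capacities }\pi\text{ on }\cX\times\cY:\ \pi_{*}\leq\pi\leq\pi^{*}\},
\end{equation}
and $\pi_{*}$ and $\pi^{*}$ are the least and greatest elements of this set. For every $f:\cX\times\cY\to\bbR$,
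\begin{align*}
\min_{\pi\in\PiCh}\pi(f)=\pi_{*}(f)
&=\int_{\bbR}\Big[\max\big(\mu(\{\underline f_{\cX}\geq t\}),\nu(\{\underline f_{\cY}\geq t\})\big)-\mathbf{1}_{\{t<0\}}\Big]\,dt,\\
\max_{\pi\in\PiCh}\pi(f)=\pi^{*}(f)
&=\int_{\bbR}\Big[\min\big(\mu(\{\overline f_{\cX}\geq t\}),\nu(\{\overline f_{\cY}\geq t\})\big)-\mathbf{1}_{\{t<0\}}\Big]\,dt.
\end{align*}
\end{theorem}

\begin{proof}
The four equivalences of Lemma~\ref{lem:main}, taken together, give \eqref{eq:interval}.

Both endpoints belong to this interval as soon as $\pi_{*}\leq\pi^{*}$. By symmetry, it suffices to show that $\mu(\widetilde N_{\cX})\leq\pi^{*}(N)$ for every $N$. If $N$ contains no row, the left side is $0$. If $N$ contains a row, then it meets every column, so $\nu(N_{\cY})=1$ and $\pi^{*}(N)=\mu(N_{\cX})\geq\mu(\widetilde N_{\cX})$.

The integral \eqref{eq:choquet} is nondecreasing in the capacity, so its extreme values over $\PiCh$ are $\pi_{*}(f)$ and $\pi^{*}(f)$. To write them out, put $N=\{f\geq t\}$ in \eqref{eq:ends}: then $\widetilde N_{\cX}=\{\underline f_{\cX}\geq t\}$ and $N_{\cX}=\{\overline f_{\cX}\geq t\}$, and likewise for $\cY$.
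\end{proof}

\begin{remark}[Comparison with the original proof]
Apart from the final integration, which is common to both proofs, GSZ proceed in five steps.
\begin{enumerate}
\item They show that $\PiCh\neq\emptyset$ by extending a set function defined on rectangles (Proposition 4.4).
\item They show that the setwise infimum and supremum of $\PiCh$ are feasible (Theorem 4.9).
\item They merge $\mu$ and $\nu$ into a set function $G$ on the sets $A\times\cY$ and $\cX\times B$, and show that its inner and outer envelopes are feasible (Theorem 4.10).
\item They compute these envelopes.
\item They identify the capacities in (2) and (3), using the inclusions that appear in the proof of Lemma~\ref{lem:main}.
\end{enumerate}
One can shorten this by dropping (1) and (2), or by quoting the general theory of monotone extensions. Either way, one must still check that $G$ is well defined and monotone, know that its envelopes extend it, and compute them.

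Our proof retains only the inclusions from (5). Steps (1)--(4) are replaced by the substitution $N=A\times\cY$ and the inequality $\mu(\widetilde N_{\cX})\leq\pi^{*}(N)$. No supremum or infimum over a family of sets or capacities is formed, and the marginals of $\pi_{*}$ and $\pi^{*}$ never have to be computed. The fact that rows meet columns, which is implicit in the monotonicity of $G$, is used once, at the only point where $\mu$ is compared with $\nu$.
\end{remark}

\subsection{Balancedness and the Core of the Minimizer}
The \emph{core} $\cC(\gamma)$ of a capacity $\gamma$ is the set of probability measures $p\geq\gamma$, and $\gamma$ is \emph{balanced} if $\cC(\gamma)\neq\emptyset$. Let $\Pi_{a}(u,v)$ be the set of probability measures on $\cX\times\cY$ with marginals $u$ and $v$. GSZ prove the following facts by further arguments (Propositions 4.7, 4.13(3), and 4.15). Here they come from the same lemma as the main theorem.

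\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:core}
\cC(\pi_{*})=\bigcup_{u\in\cC(\mu),\,v\in\cC(\nu)}\Pi_{a}(u,v).
\end{equation}
Moreover, these three conditions are equivalent: {\rm(i)} $\mu$ and $\nu$ are balanced; {\rm(ii)} $\pi_{*}$ is balanced; {\rm(iii)} some feasible capacity is balanced.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:main}, a probability measure $p$ satisfies $p\geq\pi_{*}$ if and only if $p_{\cX}\geq\mu$ and $p_{\cY}\geq\nu$. This is \eqref{eq:core}. Since $\Pi_{a}(u,v)$ always contains $u\otimes v$, (i) and (ii) are equivalent. Since $\pi_{*}$ is the least feasible capacity, so are (ii) and (iii).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For normalized capacities on a product of two finite sets, prescribing the marginals is the same as prescribing a setwise lower bound and a setwise upper bound. These bounds are capacities, and they are correctly ordered because rows meet columns. The optimal solutions and optimal values of GSZ follow, as does their description of the core of the minimizer $\pi_{*}$.

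\end{document}
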